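# When Does Attention Sell? Manipulating an Optimal Learner in the Binary Brownian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian decision-maker chooses among items worth 0 or 1 independently and an outside option worth $u<1$. She learns from Brownian signals of unit precision at flow cost $c$, and optimizes both where to look and when to stop. Holding her optimal stopping rule fixed, we ask whether diverting attention to an item weakly raises its demand, for every number of items and every prior. If $u\ge 1/2$, it does so ex ante and at every profile of values in which the item is good. If $u\ge 2/3$, it also does so for a bad item, averaging over its rivals' values. Neither bound can be lowered if the conclusion is to hold for all costs. An outside option for which the conclusion holds at every profile of values exists if and only if $c<1/16$.

**keywords:** sequential sampling, optimal stopping, attention, advertising

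**JEL codes:** D83, D91, M37

## 1 Introduction

Sellers pay to be looked at. Gossner, Steiner, and Stewart (2021), henceforth GSS, explain why this can work even when it changes neither tastes nor the available evidence. Their decision-maker (DM) accepts the first item whose assessment reaches a fixed threshold. Extra attention moves an item ahead in this race, and so raises its demand whatever the items are worth.

Fixed thresholds are not optimal. A rational DM asks more of one item when the others look promising. GSS note that their result can fail under optimal stopping, and they close by asking for which parameters it survives. The answer determines whether the power of attention depends on a rule of thumb.

We address this question in the model of Ke and Villas-Boas (2019), with any number of items. Each item is good or bad, signals are Brownian, and the items differ only in their priors. Let $u$ be the outside option and $c$ the cost of time. Requiring the conclusion for every number of items, prior, and manipulation, we obtain three exact conditions.

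| Manipulation weakly raises the target's demand | Condition |
|---|---|
| ex ante; also at every profile with a good target | holds for all $c$ if and only if $u\ge 1/2$ |
| for both values of the target, averaging over rivals | holds for all $c$ if and only if $u\ge 2/3$ |
| at every profile of values | holds for some $u<1$ if and only if $c<1/16$ |

Attention therefore sells to an optimizing consumer with a reasonably good outside option. For it to sell regardless of value, stronger conditions are needed.

The comparison cannot be made path by path, as it is in GSS. Bad news about the target lowers the standard applied to its rivals and may cause one of them to be accepted at once. We instead prove that the probability of choosing the target is convex in the belief about it. Its second derivative has two parts. One reflects the race and the other the curvature of the optimal threshold. We bound both, for any number of items, by quantities attached to a single differential equation.

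**Related literature** The link between convex demand and the manipulation effect appears in Section 5.3 of GSS, for two items and fixed thresholds. Liang, Mu, and Syrgkanis (2022) study manipulation of optimal Gaussian learning, with results on cumulative attention. Callaway, Rangel, and Griffiths (2021) compute approximately optimal sampling policies and relate them to gaze and choice data.

Ke and Villas-Boas (2019) analyze our learning problem with two items. They find that a DM with a weak outside option may inspect the less promising one. Proposition 1 extends their solution for a high outside option to many items, as a preliminary step toward our results on manipulation. Related problems are studied by Ke, Shen, and Villas-Boas (2016), Nikandrova and Pancs (2018), and Bayraktar and Kravitz (2014). We represent sampling costs by a convex function of beliefs, as do Morris and Strack (2019). Verification by concavity in each coordinate is in the spirit of Aumann and Hart (1986).

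## 2 Simplified setting

An informal calculation explains the first two constants. Take two items with a common prior $m>u$, and let $c$ be large. The DM then learns only until her two beliefs differ by about
$$d(m)=\frac{m^2(1-m)^2}{4c},$$
and each item is chosen with probability close to $1/2$.

Now force her to look only at item 1. Her belief about it leaves the continuation region after rising by some $d^+$ or falling by some $d^-$. Its demand becomes $d^-/(d^-+d^+)$. This exceeds $1/2$ if the region narrows as beliefs rise, which happens for $m>1/2$.

Conditioning on values changes the scale on which narrowing is measured. For a bad target, $d(m)/(1-m)$ must decrease, which requires $m>2/3$. If both items are bad, $d(m)/(1-m)^2$ must decrease, and it never does.

A high outside option removes the low beliefs at which these tests fail. The difficulty is to show that the first two bounds suffice for all costs, all priors, and any number of items.

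## 3 Optimal attention and its manipulation

Items $j=1,\dots,N$ have independent values $v^j\in\{0,1\}$, with priors $x^j=\Pr(v^j=1)\in(0,1)$. The outside option is worth $u<1$. An *attention strategy* consists of adapted nondecreasing processes $T^j_t\ge0$ with $\sum_jT^j_t=t$. The DM observes $v^jT^j_t+B^j(T^j_t)$, where the $B^j$ are independent standard Brownian motions. Her posteriors $X^j_t$ are continuous martingales with zero covariations and
$$d\langle X^j\rangle_t=\sigma(X_t^j)^2\,dT^j_t,\qquad \sigma(y)=y(1-y).$$

She chooses an attention strategy and a stopping time $\tau$ to maximize
$$\mathbb E\big[\max\{u,X^1_\tau,\dots,X^N_\tau\}-c\tau\big],\qquad c>0.$$
Let $V(\mathbf x)$ be the value and $F$ the set where $V$ equals the payoff from stopping. Throughout, the DM stops on first entering $F$.

Put $\kappa=2c$ and fix $C$ with $C''=\kappa/\sigma^2$. Under any attention strategy, $\sum_jC(X^j_t)-ct$ is a local martingale.

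### 3.1 The optimal strategy

For $0<m<b<1$, let
$$z=m+\int_m^b(y-m)C''(y)\,dy,\qquad s=1-\int_m^bC''(y)\,dy. \tag{1}$$
Since $z$ increases in $b$, we can regard $b$ and $s$ as functions of $(m,z)$. The thresholds $l<u<h$ of the one-item problem solve $s=0$ and $z=u$ at $(m,b)=(l,h)$.

Given $\mathbf x$, let $n(m)+1$ be the number of beliefs above $m$, and solve
$$z'(m)=(n(m)+1)\,s(m,z(m)),\qquad z(l)=u. \tag{2}$$
Write $b(m)$ for the associated value of $b$. Let $m_2$ be the larger of $l$ and the second-highest belief, with $m_2=l$ if $N=1$. Call an item with the highest belief a *leader*.

**Proposition 1.** *If $u\ge1/2$, the following strategy is optimal. Take the outside option when all beliefs are at most $l$. Accept the leader when its belief is at least $b(m_2)$. Otherwise attend to a leader. In the last case $V(\mathbf x)=z(\max_jx^j)$.*

Denote this attention strategy by $\beta$. For the construction of strategies that always attend to a leader, see Karatzas (1984) and Mandelbaum (1987). Omitted proofs are in the appendix.

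### 3.2 Manipulation

A strategy $\mu$ is a *manipulated strategy with target $i$* if it reaches $F$ almost surely and attends to an item $j\ne i$ only while $j$ is a leader. Attention may thus be diverted to the target at any time, as a function of the whole history. As in GSS, manipulation leaves the stopping rule unchanged.

A *value event* $\mathcal E$ specifies the values of some set of items, possibly empty. Let $D^i(\mathcal E;\cdot)$ be the probability that $i$ is chosen conditional on $\mathcal E$. This is ex ante demand if nothing is specified. It is the interim demand of GSS if everything is specified.

**Theorem 1.** *For every $N$, every prior, and every manipulated strategy $\mu$ with target $i$,*
$$D^i(\mathcal E;\mu)\ \ge\ D^i(\mathcal E;\beta)$$
*in each of the following cases.*

*(a) $u\ge1/2$, and $\mathcal E$ either specifies nothing or includes the specification $v^i=1$.*

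*(b) $u\ge2/3$, and $\mathcal E$ specifies $v^i=0$ and does not specify that any rival is bad.*

*(c) $c<1/16$, $u\ge\bar u(c)$, and $\mathcal E$ is arbitrary. Here $\bar u(c)\in(1/2,1)$ depends only on $c$.*

## 4 Convexity of demand

Fix $i$ and $\mathcal E$. Let $\pi_j(y)$ be $y$, $1-y$, or $1$, according to whether $\mathcal E$ makes item $j$ good, makes it bad, or leaves it unspecified. Along (2), define
$$\delta=b-m,\qquad \lambda=\frac1\delta,\qquad a_j=\frac{\pi_j'(m)}{\pi_j(m)},\qquad \ell_j=\frac{\pi_j(b)}{\pi_j(m)},\qquad \lambda_j=\lambda\ell_j=\lambda+a_j .$$
As the leaders' beliefs fall together through $m$, $\lambda_j$ is the conditional rate at which item $j$ escapes to the threshold. Accordingly, off $F$ we set
$$D(\mathbf x)=\int_l^{x^i\vee l}\lambda_i(m)\exp\Big(-\sum_j\int_m^{x^j\vee m}\lambda_j\Big)\,dm. \tag{3}$$
On $F$, let $D$ be the indicator that $i$ is chosen. Put $H(\mathbf x)=D(\mathbf x)\prod_j\pi_j(x^j)$.

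**Theorem 2** (Convexity Theorem). *In cases (a)–(c) of Theorem 1, $H$ is convex in $x^i$ on the interval from $0$ to the belief at which $i$ is accepted.*

*Proof of Theorem 1.* The posterior probability of $\mathcal E$ is $\prod_j\pi_j(X^j_t)$. Hence $\mathbb E H(\mathbf X_\tau)$ is the probability that $\mathcal E$ holds and $i$ is chosen. By Lemma 3 in the appendix and Theorem 2, the bounded process $H(\mathbf X_{t\wedge\tau})$ is a martingale under $\beta$ and a submartingale under $\mu$. Optional stopping gives the result. $\square$

Theorem 2 also covers a DM who fully anticipates the intervention. Suppose a seller pays for an initial spell of attention to item $i$, ending no later than the moment at which $i$ would be accepted. If the DM behaves optimally afterward, Jensen's inequality shows that demand weakly rises in cases (a)–(c).

The proof of Theorem 2 starts from a bound on curvature. Define
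$$r=\frac{\sigma(b)}{\sigma(m)},\qquad \chi=\frac{\delta^2}{\sigma(m)},\qquad J=\frac{s\,\sigma(m)\sigma(b)}{\kappa\delta},\qquad \rho=rJ,$$
$$W=1+J(1+\chi)-\frac{r(1-J^2)}{2J}.$$
With two items, $\rho$ is the slope of the acceptance threshold and $J$ is its slope in log odds. Let $G$ solve
$$G'=\lambda_i(1-G)-G\sum_j\lambda_j,\qquad G(l)=0. \tag{4}$$
In (4), and in the curvature calculations below, the sum runs over the rivals with beliefs above $m$.

**Lemma 1** (Curvature Lemma). *Let $u\ge1/2$ and $\mathbf x\notin F$. Suppose $x^i>l$ and item $i$ is neither a leader nor tied with a rival. Then $\partial^2H/\partial (x^i)^2$ is at least a positive multiple of*
$$\lambda^2\sum_j(\ell_i\ell_j-\rho)+2\lambda sQ\,(\ell_i-GW), \tag{5}$$
*where $Q\ge0$ and the other terms are evaluated at $m=x^i$.*

The first term is the gain in the race, net of the response of the threshold. The second dominates when a rival is close to acceptance. The appendix shows that both are nonnegative in cases (a)–(c).

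## 5 Counterexamples: sharpness of the constants

The failures below are caused by the optimal stopping rule. They occur whichever attention strategy serves as the baseline.

**Theorem 3.** *Let $N=2$. In each case below there is a symmetric prior at which, for every baseline attention strategy, directing all attention to one of the items strictly lowers that item's demand.*

*(a) $u<1/2$ and $c$ is sufficiently large. Demand is ex ante, or conditional on a good target and a bad rival.*

*(b) $u<2/3$ and $c$ is sufficiently large. Demand is conditional on a bad target.*

*(c) $c\ge1/16$ and $u<1$ is arbitrary. Demand is conditional on both items being bad.*

Theorems 1 and 3 together give the three equivalences in the introduction.

## 6 Summary and discussion

In the binary Brownian model, the effect identified by GSS does not require satisficing. Under optimal attention and stopping, it holds ex ante and for good items once the outside option is worth half as much as a good item. Bad items require a higher outside option. The conclusion at every profile of values also requires cheap learning.

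Our results concern the target's own demand. They do not extend the statements of GSS about individual rivals or decision times. The bounds $1/2$ and $2/3$ are exact when the conclusion is required for all costs, but we have not found the exact range of $u$ at each given cost. Items with different payoffs or precisions are not covered.

## References

Aumann, R. J. and S. Hart (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics* 54, 159–180.

Bayraktar, E. and R. Kravitz (2014). Quickest search over Brownian channels. *Stochastics* 86(3). arXiv:1201.1662.

Callaway, F., A. Rangel, and T. L. Griffiths (2021). Fixation patterns in simple choice reflect optimal information sampling. *PLoS Computational Biology* 17(3).

Gossner, O., J. Steiner, and C. Stewart (2021). Attention please! *Econometrica* 89(4), 1717–1751.

Karatzas, I. (1984). Gittins indices in the dynamic allocation problem for diffusion processes. *Annals of Probability* 12(1), 173–192.

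Ke, T. T., Z.-J. M. Shen, and J. M. Villas-Boas (2016). Search for information on multiple products. *Management Science* 62(12), 3576–3603.

Ke, T. T. and J. M. Villas-Boas (2019). Optimal learning before choice. *Journal of Economic Theory* 180, 383–437.

Liang, A., X. Mu, and V. Syrgkanis (2022). Dynamically aggregating diverse information. *Econometrica* 90(1), 47–80.

Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Annals of Probability* 15(4), 1527–1556.

Morris, S. and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Nikandrova, A. and R. Pancs (2018). Dynamic project selection. *Theoretical Economics* 13(1), 115–143.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

Let $f=\sigma(b)^2/\kappa$, with $f'$ and $f''$ denoting its derivatives in $b$. Then $\rho=s\lambda f$. From (1), $s_z=-\lambda$ and $b_z=\lambda f$. Along (2),
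$$b'=n\rho,\qquad s'=C''(m)-ns\lambda,\qquad \lambda'=\lambda^2(1-n\rho). \tag{6}$$
Hence $s>0$ for $m>l$, and $b$ is nondecreasing. It is constant where $n=0$.

In A.1 and A.2 we take $u>1/2$. The required weak inequalities extend to $u=1/2$ by continuous dependence of (2) on $u$.

**Initial conditions.** Let $\Delta=\log\frac{h(1-l)}{l(1-h)}$. Integrating (1) gives
$$u=\kappa\Big(\Delta+\frac{h-l}{(1-l)(1-h)}\Big),\qquad 1-u=\kappa\Big(\Delta+\frac{h-l}{lh}\Big).$$
Thus $u>1/2$ implies $l+h>1$, and
$$l(1-u)-(1-h)u=\kappa(l+h-1)(\Delta-1+e^{-\Delta})>0.$$
Take $\theta=1$, or $\theta\in\{1,2\}$ if $u\ge2/3$. It follows that $m>\theta(1-b)$ along the whole path.

**Notation.** Put
$$\alpha=\frac\delta m,\quad \gamma=\frac\delta{1-m},\quad \phi=1+\alpha,\quad g=1-\gamma,\quad k=\frac{\delta}{m-\theta(1-b)},$$
$$\nu=1-r,\qquad p=1-J,\qquad K=J(1+\chi).$$
Then $\ell_j$ equals $\phi$, $g$, or $1$ for a good, bad, or unspecified item. Also
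$$r=\phi g,\quad \chi=\alpha\gamma,\quad \nu=\gamma-\alpha g,\quad \phi+g=1+r+\chi,\quad \chi/k=\gamma-\theta\alpha g. \tag{7}$$
In particular $0<\nu<1$ and $\chi\le\nu k$.

A dot denotes $\delta\,\frac{d}{dm}$. Equations (6) give
$$\begin{aligned}
&\dot\alpha=-\alpha\phi+n\rho\alpha,\qquad \dot g=\gamma g-n\rho\gamma,\qquad \dot\nu=r(\alpha-\gamma)+n\rho(\chi+\nu),\\
&\dot J=r+J(r+\chi)-nJ(1+K),\qquad \dot k=-k^2(1+\theta n\rho)-k(1-n\rho).
\end{aligned}\tag{8}$$
We repeatedly extend a strict inequality from a neighborhood of $l$, where $J$ and $G$ vanish, to the whole path. To do so, we check that at a first point of equality the left derivative would have the wrong sign.

**Lemma 2.** *For every step function $n\ge1$, the solution of (2) exists on $[l,1)$ and satisfies*
$$K<1,\qquad \frac1J>k+\frac7{10}+\nu. \tag{9}$$

*Proof.* Consider the first point at which either inequality binds. There $J<1$. Write $I=1/J$.

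Suppose $K=1$. The coefficient of $n$ in $\dot K$ is $-2+2rJ^2\chi<0$. At $n=1$,
$$\dot K=r(I+3J-2J^2)-2\le2(rI-1),$$
because $1-3J^2+2J^3=(1-J)^2(1+2J)$. Now $I=1+\chi>k\ge\chi/\nu$, which rearranges to $rI<1$. So $\dot K<0$.

Suppose instead $I=k+0.7+\nu$. The coefficient of $n$ in $\dot I-\dot k-\dot\nu$ is
$$I+1+\chi+\theta k^2\rho-k\rho-\rho(\chi+\nu),$$
which is positive since $k\rho<1$ and $\rho<1$. At $n=1$, using $\chi\le\nu k$ and $\theta\ge1$, that derivative is at least
$$(1+I)(1-rI)-\nu k(I-1)+k^2(1+rJ)+k(1-rJ)-r\nu\,[k(1+J)-p].$$
Substitute $k=I-0.7-\nu$ and multiply by $I$. The result is exactly
$$\begin{aligned}&\tfrac12(I-1.18-2\nu I)^2+(0.1I^2-0.43I+0.4938)\\&\qquad+\nu(0.7I^2-1.56I+0.91)+\nu^2\big[(2.3-\nu)I-0.1-2\nu\big].\end{aligned}$$
The two quadratics in $I$ have negative discriminants. The last bracket is at least $1.51-0.4\nu-\nu^2>0$, since $I>0.7+\nu$. So the derivative is positive, which proves (9).

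On compact subsets of $[l,1)$, $s\ge0$ keeps $b$ away from $1$, and $J<1$ keeps $\delta$ away from $0$. The solution is therefore global. $\square$

Let $V^*$ be the value asserted in Proposition 1, equal to the stopping payoff where that strategy stops. Put $U=V^*-\sum_jC(x^j)$. Until Proposition 1 is proved, $F$ denotes the stopping set of that strategy.

**Lemma 3.** *Up to time $\tau$, $U(\mathbf X_t)$ and $H(\mathbf X_t)$ are local martingales under $\beta$. If $H$ is convex in $x^i$ off $F$, then $H(\mathbf X_t)$ is a local submartingale under every manipulated strategy with target $i$.*

*Proof.* Let $j$ be the unique leader, so that $b$ is constant on $[m_2,x^j]$. By (1), $U$ is affine in $x^j$. Moreover,
$$\exp\Big(-\int_{m_2}^{x^j}\lambda_j\Big)=\frac{b-x^j}{b-m_2}\cdot\frac{\pi_j(m_2)}{\pi_j(x^j)},$$
so $H$ is affine in $x^j$ too. These formulas also show that $V^*$ and $H$ are continuous at the boundary of $F$.

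Off $F$, both functions are smooth on each closed cell defined by an ordering of $l,x^1,\dots,x^N$. The derivative $\partial z(m)/\partial x^j$ is locally bounded, and it is continuous for $m\ne x^j$. Differentiating under the integrals shows that both functions are $C^1$ in $x^j$ for $x^j>l$, including at ties, with locally bounded second derivative.

Localize to a compact set off $F$, mollify, and apply Itô's formula. No cross terms arise. When $j$ is a leader, the mollified second derivative in $x^j$ is bounded, and it tends to zero unless $j$ is tied. The attention given to $j$ while $X^j=X^{j'}$ is zero, by the occupation formula for $X^j-X^{j'}$. Attention to leaders therefore contributes no drift in the limit. Attention to $i$ contributes nonnegative drift to $H$ if $H$ is convex in $x^i$. $\square$

**Dependence on one belief.** Fix the beliefs about the rivals of $i$. Let $M$ be the largest, and let $\bar n(m)$ count those above $m$. For $y=x^i\in(l,M)$, equation (2) reads $z'=(\bar n+1)s$ below $y$ and $z'=\bar ns$ above $y$.

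For $m\in[y,M]$, view $z(m)$ as a function of $\zeta=z(y)$, and put
$$S_m=z_\zeta,\qquad Q_m=z_{\zeta\zeta}/z_\zeta,\qquad \Theta_m=z_{\zeta\zeta\zeta}/z_\zeta.$$
We drop the subscript at $m=M$. Differentiating the equation in $\zeta$ gives
$$S_m=e^{-\int_y^m\bar n\lambda},\qquad Q_m'=\bar n\lambda^3fS_m,\qquad \Theta_m'=-Q_m'Z_m, \tag{10}$$
where $Z_m=S_m(3\lambda^2f-\lambda f')-3Q_m$ and $Q_y=\Theta_y=0$.

Raising $y$ moves the starting point along the upper path and adds $s\,dy$ to $\zeta$. With $n=\bar n(y)$, and local quantities evaluated at $y$,
$$\frac{dV^*}{dy}=sS,\qquad \frac{dS}{dy}=S(n\lambda+sQ),\qquad \frac{dQ}{dy}=-n\lambda^3f+n\lambda Q+s(\Theta-Q^2). \tag{11}$$

*Proof of Proposition 1.* We show that $U$ is concave in each coordinate $y=x^i$.

Since $z$ is nondecreasing in $y$, a rival is accepted on an initial interval of values of $y$, possibly empty. The derivative $dV^*/dy$ is continuous. Indeed, $s=0$ at $l$, $S\to0$ at a rival's acceptance boundary, and $s\to1$ at the target's. The function $U$ is affine in $y$ where $i$ leads and learning continues, and it is concave on $F$.

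For $l<y<M$ off $F$, (6) and (11) give $d^2V^*/dy^2=S\,(C''(y)+s^2Q)$. This is at most $C''(y)$ exactly when
$$\frac{s(y)^2Q}{C''(y)}\le\frac1S-1=\int_y^M\frac{\bar n\lambda}{S_m}\,dm .$$
By (10), it suffices that $s(y)^2\lambda(m)^2f(b(m))S_m^2/C''(y)\le1$ on $[y,M]$. At $m=y$ this expression equals $J^2<1$. Its logarithmic derivative in $m$ is
$$(\bar n-1)\big[-2\lambda(1+\rho)+\rho f'/f\big]\le0,$$
because $b\ge h>1/2$ implies $f'<0$.

Mollification and Itô's formula now make $V^*(\mathbf X_t)-ct$ a supermartingale under every strategy. Since $z\ge\max\{u,m\}$, $V^*$ dominates the stopping payoff, strictly so off $F$. Hence $V\le V^*$. Under $\beta$ the stopped process is a martingale by Lemma 3, so $\mathbb E\tau<\infty$ and $V^*$ is attained. $\square$

### A.2 Proofs for Section 4

*Proof of the Curvature Lemma.* By (3) and (4), $D=G(y)\tilde S$, where $\tilde S=S\exp(-\sum_j\int_y^{x^j}a_j)$. By (11),
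$$\frac{dD}{dy}=\tilde S\,[\lambda_i(1-G)+sQG].$$
The second derivative of $H$ is a positive multiple of $D''+2a_iD'$. Differentiate once more, using (4), (6), (11), and $a_i'=-a_i^2$:
$$\frac{D''+2a_iD'}{\tilde S}=\lambda^2\sum_j(\ell_i\ell_j-\rho)+2\lambda sQ(\ell_i-G)+G\,\big(C''(y)Q+s^2\Theta\big). \tag{12}$$

To bound $\Theta$, compute
$$Z_m'=-(\bar n-1)S_m\lambda\,\big[6\lambda^2f-\lambda f'+\rho(6\lambda^2f-4\lambda f'+f'')\big].$$
Since $f'<0$ and $\lambda>1/b$,
$$6\lambda^2f-4\lambda f'+f''\ge 6f/b^2-4f'/b+f''=2b^2/\kappa>0.$$
So $Z_m\le Z_y$, and (10) gives $\Theta\ge-Z_yQ$. At $m=y$,
$$C''(y)=\lambda s\,\frac rJ,\qquad s^2Z_y=\lambda s\,\big[3rJ+2J(\chi+\nu)\big].$$
Substitution in (12) yields (5). $\square$

*Proof of the Convexity Theorem.* The function $H$ is zero on an initial interval of values of $x^i$ and nonnegative afterward. It is $C^1$ at ties and affine once $i$ leads. By the Curvature Lemma, it suffices to prove
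$$\rho\le\ell_i\ell_j\qquad\text{and}\qquad GW\le\ell_i \tag{13}$$
along every path with $n\ge1$.

**A common barrier.** Put
$$\overline W=1+K-rp=\nu+J(\phi+g)=2+\chi-p(\phi+g).$$
Lemma 2 gives $W\le\overline W<2$. Let $\Gamma=G/\ell_i$. From (4) and (8),
$$\dot\Gamma=1-\Gamma\Big(1+\sum_j\psi_j\Big),\qquad \psi_j=\ell_j+\rho\,(1-1/\ell_i). \tag{14}$$

The coefficient of $n$ in $\dot{\overline W}$ is
$$J\big[r(\chi+\nu)+rJ(\chi-\nu)-(1+K)(1+r+\chi)\big]<0.$$
At $n=1$, (8) gives the identity
$$\dot{\overline W}=\overline W(1+r-\overline W)-2r(\gamma-\alpha+\chi Jp-rp^2).$$
Suppose every $\psi_j\ge\psi>0$. Call a point with $\Gamma\overline W=1$ a *contact*. At a contact, the dot derivative of $\Gamma\overline W$ is at most $-\Psi/\overline W$, where
$$\Psi=\overline W(\psi-r)+2r(\gamma-\alpha+\chi Jp-rp^2). \tag{15}$$
The second inequality in (13) therefore follows if $\Psi>0$ at every contact.

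**Case (a), nothing specified.** All $\ell_j$ equal $1$, and $\rho<1$. Since $\dot G\le1-2G$, we have $G<1/2$. With $W<2$, this gives (13).

**Case (a), good target.** Take $\theta=1$. Here $\ell_i\ell_j\ge\phi g=r>\rho$, and we may use $\psi=r-g\alpha p$.

*Step 1: a bound on $p$ at a contact.* We have $G<1-g/(2\phi)$ throughout. Indeed, at equality $\dot G\le\phi(1-G)-gG=-g(\phi-g)/(2\phi)$. The derivative of the bound is $-g(\phi-g)(1-nJ)/(2\phi)$, which is larger.

At a contact, then, $2>\overline W=\phi/G>2\phi^2/(2\phi-g)$. It follows that $\alpha<1$ and
$$p(\phi+g)(2\phi-g)<\gamma(2+\alpha+\chi)-2\alpha^2g .$$
Let $Y=\phi+\frac74\alpha g$ and $t=\alpha/\gamma$. Then
$$\begin{aligned}
&\gamma(\phi+g)(2\phi-g)-Y\big[\gamma(2+\alpha+\chi)-2\alpha^2g\big]\\
&\quad=g\Big\{\gamma^2-\tfrac32\alpha\gamma+\alpha^2\big(2+2\alpha-\tfrac34\gamma-\tfrac74\gamma^2+\tfrac72\alpha g\big)\Big\}\\
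&\quad\ge g\gamma^2\Big\{1-\tfrac32t+2t^2+\gamma t^2\big(2t-\tfrac52\big)\Big\}.
\end{aligned}$$
For fixed $t$, the last brace is affine in $\gamma$. It is positive at $\gamma=0$, and at $\gamma=1$ it equals $(1+t)(1-\frac52t+2t^2)>0$. Hence
$$p<\gamma/Y. \tag{16}$$

*Step 2: every contact has $\gamma\ge\gamma_0$,* where
$$\gamma_0=\frac{\alpha(1+2\alpha)}{1+2\alpha^2}<1.$$
Suppose $\gamma<\gamma_0$. Since $1/k=1+1/\alpha-1/\gamma$, we have $k>k_0:=(1+2\alpha)/3$. Also $\chi<\alpha\gamma_0\le k_0^2$, where the last inequality reduces to $(1-\alpha)^2(1+4\alpha)\ge0$. Therefore $k+\nu=k+\chi/k\ge k_0+\chi/k_0$. Now (9) and (16) imply
$$k_0-\frac3{10}+\frac{\alpha\gamma}{k_0}-\frac{\gamma}{Y-\gamma}<0. \tag{17}$$

For fixed $\alpha$, the left side is concave in $\gamma$ and positive at $0$. At $\gamma_0$,
$$\frac{\gamma}{Y-\gamma}=\frac{\alpha(1+2\alpha)}{1+\frac74\alpha-\frac74\alpha^2+2\alpha^3}\le\alpha+\frac{\alpha^2}2,$$
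because $2-7\alpha+9\alpha^2>0$. The left side of (17) at $\gamma_0$ is thus at least
$$\frac1{30}-\frac\alpha3-\frac{\alpha^2}2+\frac{3\alpha^2}{1+2\alpha^2}.$$
For $\alpha\le\frac12$ this is at least $\frac1{30}-\frac\alpha3+\frac32\alpha^2>0$. For $\frac12\le\alpha<1$ the last term is at least $\alpha$, so the sum is again positive. By concavity, this contradicts (17).

*Step 3: $\Psi>0$.* By (16), $p<\gamma/\phi$, $J>(\alpha+g)/\phi$, and $rp^2\le g\gamma^2/(\phi+\frac72\alpha g)$. Also $\overline W<2$ and $\gamma(\alpha+g)<1$. So (15) gives
$$\frac{\Psi}{2r\gamma}\ge\Phi(\gamma):=1-\frac\alpha\gamma-\frac{g\gamma}{\phi+\frac72\alpha g}-\frac{\alpha\,[1-\gamma(\alpha+g)]}{\phi^2}.$$
The last two fractions are each below $1/4$, so $\Phi>0$ if $\gamma\ge2\alpha$. For $\gamma\le2\alpha$, with $\alpha$ fixed,
$$\Phi'(\gamma)\ge\frac1{2\gamma}-g-\frac14\ge\sqrt2-\frac54>0.$$

It remains to evaluate $\Phi$ at $\gamma_0$:
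$$\frac{\Phi(\gamma_0)}{\alpha(1-\alpha)}=\frac2{1+2\alpha}-\frac{1+2\alpha}{(1+2\alpha^2)(1+\frac92\alpha-\frac32\alpha^2+2\alpha^3)}-\frac{1+2\alpha^2+2\alpha^3+4\alpha^4}{(1+2\alpha^2)^2\phi^2}.$$
The middle denominator exceeds $(1+2\alpha)^2$ by at least $\alpha(\frac12-\frac72\alpha+8\alpha^2)>0$. The last fraction is at most $\phi^{-2}$. Each subtracted term is therefore below $1/(1+2\alpha)$, and $\Phi(\gamma_0)>0$.

**Case (b).** Take $\theta=2$, and put $\Lambda=\phi J$ and $q=1-\Lambda$. By (7), $\gamma>2\alpha g$, $\nu>\gamma/2$, and $k>\alpha$.

*Step 1: $\Lambda<1$.* At $\Lambda=1$, (9) gives $\nu<0.3$. Hence $\gamma<0.6$ and $\alpha<3/4$. The coefficient of $n$ in $\dot\Lambda$ is $-1-K+gJ\alpha<0$. At $n=1$,
$$\dot\Lambda=g(\phi^2+1+2\alpha/\phi)-2<2g(1+2\alpha)-2<0.$$
Thus $\Lambda<1$ throughout. It follows that $\ell_i\ell_j\ge g>g\Lambda=\rho$, and we may use $\psi=1-\gamma\Lambda>0$.

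*Step 2: two bounds on $\Gamma$.* First, $\Gamma(1+g)<1$. At equality, its dot derivative is at most
$$g-n(1-\gamma\Lambda)+\gamma g(1-n\Lambda)\le-\gamma^2q<0.$$

Second, $\Gamma<1/(1+k)$ as long as $k>1/2$, that is, as long as $m<2/3$. On this range (8) gives $-\dot k>k(1+k)$. At equality the bound therefore grows faster than $k/(1+k)=1-\Gamma\ge\dot\Gamma$.

*Step 3: a lower bound on $\Psi$.* Use $\psi-r=\gamma q-\alpha g$, $\phi p=\alpha+q$, and $2-\overline W=q+g(\alpha+p)$ in (15):
$$\frac\Psi{2g}=\chi\Big(\frac1k-1+\Lambda p\Big)-\alpha^2\Big(1+\frac g2\Big)+\frac\alpha2(q+gp)+q\Big[\frac{\gamma\overline W}{2g}-g(2\alpha+q)\Big].$$
At a contact $\overline W>1+g$, or equivalently $q+g(\alpha+p)<\gamma$. Hence
$$g(2\alpha+q)=g(\alpha+p)+g\alpha p<\gamma+g\alpha p,\qquad \frac{\gamma\overline W}{2g}>\gamma+\frac{\gamma^2}{2g}>\gamma+\chi.$$
The square bracket thus exceeds $\chi-g\alpha p$. We also have $qgp\le(q+gp)/2$, $\Lambda p+q=1-\Lambda J$, and $\gamma/\alpha=2g+\gamma/k$. Together these give
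$$\frac{\Psi}{2g\chi}>\frac1k-\Lambda J-\frac{\frac32g+\gamma}{2g+\gamma/k}\ge\frac1k-J-\max\Big\{\frac34,k\Big\}. \tag{18}$$

*Step 4: the right side of (18) is positive.* If $k\le2/3$, then (9) gives
$$\frac1k-J>\frac{0.7}{k(k+0.7)}>\frac34.$$

If $k>2/3$, Step 2 gives $1+k<\overline W=\nu+J(2+\chi-\nu)$. With (9) and $\chi\le\nu k$, this implies
$$k^2+1.7k-1.3+\nu(1.3-k-\nu)<0.$$
The left side is positive at $\nu=0$, so $k+\nu>1.3$ and hence $J<1/2$. It is concave in $\nu$, so it is also negative at $\nu=1$. That means $k^2+0.7k<1$, so $k<3/4$. Then $1/k-J>5/6>3/4$.

**Case (c).** By case (a) and averaging, it suffices to treat a bad target. Let $\omega=m/(1-m)$ and $A=b/(1-b)-\omega$. Then
$$\begin{aligned}
&s=1-\kappa\Big[A+2\log\Big(1+\frac A\omega\Big)+\frac{A}{\omega(\omega+A)}\Big],\\
&J=\frac{smb}{\kappa A},\qquad \gamma=\frac{A}{1+\omega+A},\qquad \alpha=\frac\gamma\omega .
\end{aligned}\tag{19}$$
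As $u\to1$, also $l\to1$, so $\omega\to\infty$ uniformly over all paths. From $s\ge0$ and $J<1$,
$$\frac1{2\kappa}-o(1)\le A<\frac1\kappa. \tag{20}$$
Thus $\gamma\to0$ and $\alpha/\gamma^2=(1+o(1))/A$, uniformly. Since $\kappa<1/8$, there is $\varepsilon>0$ such that $\alpha\le(\frac14-2\varepsilon)\gamma^2$ for all $u$ close to $1$.

We claim that $J<g-(\frac14+\varepsilon)\gamma^2$. At equality and $n=1$,
$$\dot J=(1+J)(r-J)+\chi Jp\le(1-2\varepsilon)\gamma^2+O(\gamma^3),$$
whereas the derivative of the bound is $\gamma^2+O(\gamma^3)$. Each additional rival changes the former by $-2+O(\gamma)$ and the latter by $O(\gamma)$. This proves the claim for $u$ close to $1$.

Consequently $J<g-\alpha<g/\phi$, so $\rho<g^2\le\ell_i\ell_j$. Next, $W$ increases in $J$, and at the claimed bound it equals
$$\tfrac12(1+J)^2+O(\gamma^3)=2g-2\varepsilon\gamma^2+O(\gamma^3)<2g.$$
Finally, $\dot G\le g(1-2G)$ gives $G<1/2$. So $GW<g=\ell_i$, which completes (13). $\square$

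### A.3 Proofs for Section 5

*Proof of Theorem 3.* For $m>u$, let $m^-<m<m^+$ be the nearest beliefs with $(m^\pm,m)\in F$. We use two facts.

1. By symmetry of $F$, $(m^+)^-\ge m$.
2. The interval $(m^-,m^+)$ contains the one-item continuation interval for outside option $m$. The reason is that the DM can treat item 2 as an outside option.

**Parts (a) and (b).** Let $\pi_1$ and $\pi_2$ be the weights of the target and the rival. In the three cases, $\sigma^2/(\pi_1\pi_2)$ equals $m^2(1-m)^2$, $m(1-m)$, and $m^2(1-m)$. Each is strictly increasing on some compact interval $[\underline m,\overline m]\subset(u\vee0,1)$, given the assumption on $u$. Let $d(m)=\sigma(m)^2/(2\kappa)$. All estimates below are uniform on this interval as $\kappa\to\infty$.

*The stopping set.* Given small $\varepsilon>0$, choose $\eta>0$ so that $[m-2\eta,m+2\eta]\subset(u\vee0,1)$ and $C''/C''(m)\in[1-\varepsilon,1+\varepsilon]$ there. Let $w$ be the $C^1$ function that equals $\max\{t,0\}$ for $|t|\ge d(m)/(1-2\varepsilon)$ and has $w''=(1-2\varepsilon)C''(m)$ in between. On the square of radius $2\eta$ about $(m,m)$, set
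$$\overline V(\mathbf x)=x^2+w(x^1-x^2)+\frac\varepsilon2C''(m)\sum_{j=1,2}\big(|x^j-m|-\eta\big)_+^2 .$$
This function dominates the stopping payoff, and $\overline V-\sum_jC(x^j)$ is concave in each coordinate. For large $\kappa$, $\overline V\ge1$ on the boundary of the square. Hence $V\le\overline V$ on the square.

It follows that, within radius $\eta$, $F$ contains every point with $|x^1-x^2|\ge(1+O(\varepsilon))d(m)$. By fact 2, it contains none with $|x^1-x^2|\le(1-O(\varepsilon))d(m)$. In particular, $d^\pm:=|m^\pm-m|=d(m)+o(1/\kappa)$.

*Baseline demand.* Start any strategy at $(m,m)$, and run it until it stops or leaves the square of radius $\eta$. This takes finite time almost surely. The beliefs have zero covariation, so at that time
$$\mathbb E\,\|\mathbf X-(m,m)\|^2=\mathbb E\,(X^1-X^2)^2=O(\kappa^{-2}).$$
The probability of leaving the square is therefore $O(\kappa^{-2})$.

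The product $\pi_1(\max_jX^j)\,\pi_2(\min_jX^j)$ equals
$$\tfrac12\big[\pi_1(X^1)\pi_2(X^2)+\pi_1(X^2)\pi_2(X^1)\big]+\tfrac12(\pi_1'\pi_2-\pi_1\pi_2')\,|X^1-X^2|.$$
The first term is a martingale and the coefficient in the second is constant. Taking each item in turn as the target, the two conditional demands therefore sum to
$$1+\tfrac12(a_1-a_2)\,d(m)+o(1/\kappa).$$

*Comparison.* If only the target receives attention, its conditional demand is $(1+a_1d^+)\,d^-/(d^-+d^+)$. Suppose the theorem fails along a sequence $\kappa\to\infty$. Then, at every $m$, this demand is at least half the preceding sum. Hence
$$\frac{d^+(m)}{d^-(m)}\le1+(a_1+a_2)\,d(m)+o(1/\kappa).$$
Iterate $m\mapsto m^+$ from $\underline m$ to $\overline m$, which takes $O(\kappa)$ steps. By fact 1, $d^-(m^+)\le d^+(m)$. Multiplying the inequalities gives
$$\frac{\sigma(\overline m)^2}{\sigma(\underline m)^2}\le(1+o(1))\,\frac{\pi_1(\overline m)\pi_2(\overline m)}{\pi_1(\underline m)\pi_2(\underline m)},$$
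contrary to the choice of interval.

**Part (c).** Let $A_\infty=1/(2\kappa)\le4$. Consider the solution of (2) with $n\equiv1$ and outside option $u'=\max\{u,1/2\}$. In the coordinates (19),
$$\frac{dA}{d\omega}=\frac{s}{\kappa A}R-1,\qquad R=\frac{(\omega+A)^2}{(1+\omega)(1+\omega+A)}.$$
The bounds (20) hold as $\omega\to\infty$. Expanding,
$$\frac{dA}{d\omega}=\Big(\frac1{\kappa A}-2\Big)R+\frac{A-4}\omega+\frac{6-2A}{\omega^2}+O(\omega^{-3}).$$
Hence $A\to A_\infty$. Because $A_\infty\le4$, the difference $e=A-A_\infty$ satisfies
$$e'\le-\big(2/A_\infty+o(1)\big)e-\omega^{-2}$$
for large $\omega$. It follows that
$$\limsup_{\omega\to\infty}\ \omega^2\big(A(\omega)-A_\infty\big)<0. \tag{21}$$

Return to the outside option $u$. The value is nondecreasing in the outside option, so any point where an item is accepted under $u'$ lies in $F$. Let $A^\pm(\omega)$ be the distances in odds from $m$ to $m^\pm$. For large $\omega$, we then have $A^+\le A$ and $A^-\le1/\kappa$.

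As $m\to1$, the one-item interval for outside option $m$ has width tending to $1/\kappa$ in odds. It is asymptotically centered at $\omega$, since $C''$ is asymptotically constant on it. By fact 2, $\liminf A^+\ge A_\infty$.

Condition on both items being bad. Their odds are then martingales with zero covariation. Start any strategy with both odds equal to $\omega$, and run it until it stops or one of them leaves $[\omega/2,2\omega]$. Until that almost surely finite time, their difference is at most $1/\kappa$. Its quadratic variation dominates that of each coordinate. The Burkholder–Davis–Gundy inequalities therefore bound the fourth moment of each displacement uniformly in $\omega$, so the probability of leaving is $O(\omega^{-4})$. One of the items thus has baseline demand at least $\frac12-O(\omega^{-4})$.

If only that item receives attention, its demand is $A^-/(A^-+A^+)$. Were the theorem false, we would have $A^+\le A^-+O(\omega^{-4})$ at all large $\omega$. Iterate $\omega\mapsto\omega+A^+(\omega)$, use fact 1, and sum the errors. This gives
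$$A_\infty\le A^+(\omega)+O(\omega^{-3})\le A(\omega)+O(\omega^{-3}),$$
which contradicts (21). $\square$
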